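# Unordered Samples from Thinned or Noisy Ergodic Processes: Contiguity to Independence under a Projective Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limit theorems for smoothing estimators are usually carried from independent to dependent data one estimator at a time. We compare the samples themselves. Consider a stationary ergodic process whose conditional densities given the past, taken relative to the marginal law, are square integrable and admit a martingale approximation. A projective condition of the kind used in kernel regression is sufficient, and neither mixing nor smoothness is required. Delete at random an arbitrarily small fixed fraction of the first $n$ observations, or observe all of them through memoryless noise with maximal correlation below one. Then forget their order. We prove that the resulting sample and an independent sample with the same marginal law are mutually contiguous, and we determine the limits of their likelihood ratio and total variation distance. Hence every bound in probability for independent data remains valid, and so does every limit law that is unaffected by root-$n$ perturbations of the marginal. Deletion and noise cannot both be omitted in general. Neither is needed for Gaussian sequences with summable correlations and positive spectral density, or for Markov chains whose transition density is bounded above and below.

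*Key words and phrases:* contiguity; ergodic processes; Hoeffding decomposition; kernel smoothing; martingale approximation; order statistics; soft local times.

*AMS subject classifications:* Primary 60G10, 62G20; secondary 62M10, 60G55.

## 1 Introduction

Smoothing estimators often have the same asymptotic behaviour for a time series as for independent and identically distributed (*iid*) data. This has been established for pointwise limits (Robinson [17]), bandwidth choice (Hall, Lahiri and Truong [9]) and maximal deviations (Liu and Wu [14]), among other problems. Hart [12] calls the phenomenon whitening by windowing. Each instance has needed its own proof and its own dependence conditions.

Chaubey, Laïb and Sen [3] study a gamma kernel regression estimator without mixing assumptions. They suppose that the process is stationary and ergodic, that the regressor has a conditional density given the past, and that these densities satisfy a projective condition, their (A7). They obtain the same normal limit as for *iid* data. These assumptions say nothing about the gamma kernel. One may therefore ask whether they make the data, regarded as an unordered set, behave like an *iid* sample for all estimators at once.

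Several earlier results bear on this question. Neumann [15] couples a weakly dependent sample with an independent one so that the two kernel density estimators are close. Grama and Neumann [6] prove that nonparametric autoregression and regression are asymptotically equivalent experiments. Diaconis and Freedman [4] compare sampling with and without replacement. Han and Niles-Weed [10] bound the $\chi^2$ distance between a random permutation of independent, non-identically distributed variables and an *iid* sample.

The closest work is that of de Bernardini, Gallesco and Popov [5]. They consider a Markov chain on a compact space with polynomial covering numbers, whose transition density relative to the invariant law is Hölder continuous and within $\varepsilon<1$ of the constant 1. They show that the total variation distance between its unordered sample and an *iid* sample stays away from one, and is small when $\varepsilon$ is small. Their proof depends on regeneration, and they ask whether their condition can be relaxed.

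In this paper we treat general stationary ergodic processes under a condition of the type (A7). We show that, after random deletion of any fixed fraction of the observations or after a little noise, the unordered sample is contiguous to an *iid* sample. Its likelihood ratio is asymptotically an explicit function of root-$n$ linear statistics. Thus the only trace left by the dependence is a change in the covariance of those statistics. A statistic that is asymptotically independent of them has its *iid* limit law.

The proof has two steps. First we *add* independent points to the sample and control the resulting density. This uses the soft local times of Popov and Teixeira [16] and the idea, taken from [5], of levelling the soft local time with independent points. A change of measure then identifies the variables on which the density depends. Second, we show that in $L^2$ both deletion and noise smooth a symmetric law at least as much as the addition of a small proportion of independent points. This step removes the need for regeneration.

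Section 2 describes the sample and the assumptions, and Section 3 states the main results. Section 4 treats complete, noise-free samples from Gaussian and Markov sequences, and gives a necessary and sufficient condition for reversible chains with a spectral gap. Section 5 illustrates the results on smoothing problems. The Appendix contains the proofs.

## 2 The shuffled sample

Let $\vartheta$ be an invertible ergodic measure-preserving transformation of $(\Omega,\mathcal A,\mathbb P)$, and let $\mathcal F_i=\vartheta^{-i}\mathcal F_0$, $i\in\mathbb Z$, be an increasing filtration. A sequence is called stationary if it has the form $a_i=a_0\circ\vartheta^i$. Let $(Z_i)$ be stationary and adapted, with marginal law $\mu$ on a standard Borel space $S$.

The observations $Z_i'$ take values in a standard Borel space $S'$. Given $\mathcal F_\infty$, they are independent with laws $\kappa(Z_i,\cdot)$, for a fixed Markov kernel $\kappa$. Their marginal law is $\mu'$. Put
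$$Kv(z')=\mathbb E\big(v(Z_0)\mid Z_0'=z'\big),$$
and let $\rho\le1$ be the norm of $K$ on the functions of mean zero in $L^2(\mu)$. This is the maximal correlation of $Z_0$ and $Z_0'$. The *noise-free case* is $Z_i'=Z_i$.

Let $\sigma$ be an independent uniform permutation of $\{1,\dots,n\}$, and let $m=m_n\le n$. We compare
$$Q_n=\text{the law of }(Z'_{\sigma(1)},\dots,Z'_{\sigma(m)})\qquad\text{and}\qquad P_n=(\mu')^{\otimes m}. \tag{2.1}$$
For a symmetric statistic the shuffling is immaterial, and $m=n$ gives the statistic of the complete sample.

### 2.1 Notations and assumptions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product in $H=L^2(\mu)$, in $L^2(\mu')$ and in their tensor powers. The $L^q$ norm of a random variable is $\|\cdot\|_q$. Integrals with no measure indicated are with respect to $\mu$. We set $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $\mathcal P_i=\mathbb E(\cdot|\mathcal F_i)-\mathbb E(\cdot|\mathcal F_{i-1})$.

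**(H0)** $m\to\infty$, $m/n\to p\in[0,1]$, and $p\rho^2<1$.

**(H1)** Given $\mathcal F_{i-1}$, $Z_i$ has a density $g_i$ with respect to $\mu$, and $\mathbb E\|g_1\|^2<\infty$.

**(H2)** There are stationary $H$-valued martingale differences $d_i$ for $(\mathcal F_i)$, with $\mathbb E\|d_1\|^2<\infty$, such that
$$\Big\|\sum_{i=1}^n(g_i-1)-\sum_{i=1}^nd_i\Big\|=o_{\mathbb P}(\sqrt n).$$

### 2.2 Comments on the assumptions

Condition (H0) allows noise-free data with any $p<1$, and complete data with any $\rho<1$. When the densities $g_i$ exist, (H1) and (H2) follow from the projective condition
$$\mathbb E(g_1(z)|\mathcal F_{-\infty})=1\ \text{ for a.e. }z,\qquad \int\Big(\sum_{j\ge1}\|\mathcal P_0g_j(z)\|_2\Big)^2\mu(dz)<\infty; \tag{2.2}$$
see Lemma 6.1. By Minkowski's inequality, the integral is finite if $\sum_j(\mathbb E\|\mathcal P_0g_j\|^2)^{1/2}<\infty$.

**Example 2.1 (Regression).** Let $(X_i,Y_i)$ be stationary and adapted, with $\mathcal F_{-\infty}$ trivial. Suppose that the law of $Y_i$ given $(\mathcal F_{i-1},X_i)$ depends on $X_i$ only. The regressors may depend on past responses. Let the density $f$ of $X_i$ be bounded away from zero on a compact interval $J$, and let the conditional densities satisfy
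$$\sup_x\sum_{j\ge1}\|\mathcal P_0f(x|\mathcal F_{j-1})\|_2<\infty .$$
This is (A7) of [3], written for a stationary filtration. Put $Z_i=(X_i,Y_i)$ if $X_i\in J$, and let $Z_i$ be an extra point $\partial$ otherwise. Then $g_i(x,y)=f(x|\mathcal F_{i-1})/f(x)$, and $g_i(\partial)$ is an affine function of $\int_Jf(x|\mathcal F_{i-1})dx$. So (2.2) holds.

**Example 2.2 (Markov chains).** Suppose that the transition operator $\mathsf P$, restricted to functions of mean zero, is Hilbert–Schmidt and has operator norm less than one. Then $g_j$ exists, and $\mathbb E\|\mathbb E(g_j|\mathcal F_0)-1\|^2=\|\mathsf P^j\|_{HS}^2$ decays geometrically. So (2.2) holds.

**Example 2.3 (Gaussian linear models).** Let $Z_i=\sum_{j\ge0}b_j\varepsilon_{i-j}$ with *iid* standard normal $\varepsilon_i$, and let $\mathcal F_i=\sigma(\varepsilon_j:j\le i)$. Suppose that $b_0\ne0$, $\sum b_j^2=1$ and $\sum|b_j|<\infty$. Put $s_j=\sum_{i\ge j}b_i^2$. For $j\ge1$, Mehler's formula gives $\mathbb E\|\mathbb E(g_j|\mathcal F_0)\|^2=(1-s_j)^{-1}$. Therefore
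$$\mathbb E\|\mathcal P_0g_j\|^2=(1-s_j)^{-1}-(1-s_{j+1})^{-1}\le b_j^2/b_0^4,$$
and (2.2) holds.

Condition (H1) excludes overlapping pairs $Z_i=(X_i,X_{i+1})$ of continuous variables. Such pairs reveal their own order.

## 3 Main results

For $v\in H$ of mean zero, (H1) and (H2) imply that $n^{-1/2}\sum_{i\le n}v(Z_i)$ is asymptotically normal with variance $\|v\|^2+\langle v,\Gamma_Zv\rangle$. Here $\Gamma_Z\ge-I$ is a self-adjoint Hilbert–Schmidt operator (Lemma 6.2). On the functions of mean zero in $L^2(\mu')$, define $\Gamma=pK\Gamma_ZK^*$. Under (2.2),
$$\langle u,\Gamma u\rangle=2p\sum_{j\ge1}\operatorname{Cov}\big(u(Z_0'),u(Z_j')\big) \tag{3.1}$$
whenever the series converges.

Let $(\phi_j)$ be an orthonormal basis of eigenfunctions of $\Gamma$, with eigenvalues $\gamma_j$. Then $\sum\gamma_j^2<\infty$ and $\gamma_j\ge-p\rho^2>-1$. Put
$$\Lambda_l(x_1,\dots,x_l)=\prod_{j\le l}(1+\gamma_j)^{-1/2}\exp\Big\{\frac{\gamma_jx_j^2}{2(1+\gamma_j)}\Big\}.$$
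Let $\zeta_1,\zeta_2,\dots$ be *iid* standard normal. By Kakutani's theorem on product measures [2], $\Lambda_l(\zeta_1,\dots,\zeta_l)$ converges in $L^1$ to a variable $\Lambda>0$ of mean one.

Let $\mathcal U$ be the space of bounded measurable functions on $S'$ of mean zero. On $(S')^m$ we define
$$\mathbb G_n(u)=m^{-1/2}\sum_{j\le m}u(z_j),\qquad P_n^u=\big((1+m^{-1/2}u)\mu'\big)^{\otimes m},$$
the latter for $u\in\mathcal U$ and large $n$.

### 3.1 Contiguity and the likelihood ratio

**Theorem 3.1.** *Assume (H0)–(H2). Then $Q_n$ has a density $L_n$ with respect to $P_n$, and the following statements hold.*

*(i) The sequence $(L_n)$ is uniformly integrable under $P_n$, and for every $\delta>0$*
$$\lim_{l\to\infty}\limsup_{n\to\infty}P_n\Big(\big|L_n-\Lambda_l\big(\mathbb G_n(\phi_1),\dots,\mathbb G_n(\phi_l)\big)\big|>\delta\Big)=0 .$$

*(ii) For any events $A_n$, $Q_n(A_n)\to0$ if and only if $P_n(A_n)\to0$. Moreover,*
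$$d_{TV}(Q_n,P_n)\to\tfrac12\mathbb E|\Lambda-1|<1 .$$

*(iii) For every $\delta>0$ there are $u_1,\dots,u_l\in\mathcal U$ and real numbers $\alpha_1,\dots,\alpha_l$ with sum one such that*
$$\limsup_{n\to\infty}\sup_A\Big|Q_n(A)-\sum_{j\le l}\alpha_jP_n^{u_j}(A)\Big|\le\delta .$$

**Remark 3.1.** If $p=0$, then $\Lambda=1$. So a shuffled random subsample of any size $o(n)$ is asymptotically *iid* in total variation. This holds although a subsample of size much larger than $\sqrt n$ contains many pairs of consecutive observations.

**Remark 3.2.** The requirement $p\rho^2<1$ cannot be dropped. The process $Z_i=(\varepsilon_i-\varepsilon_{i-1})/\sqrt2$ is covered by Example 2.3. The sum of its complete sample is bounded in probability, so $d_{TV}(Q_n,P_n)\to1$ when $m=n$ and there is no noise.

### 3.2 Transfer of limit theorems

**Theorem 3.2.** *Assume (H0)–(H2), and let $T_n$ be measurable maps from $(S')^m$ to a separable metric space.*

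*(i) If $T_n$ is tight under $P_n$, or converges in probability to a constant under $P_n$, then the same holds under $Q_n$.*

*(ii) If $T_n$ converges in distribution to one and the same limit under $P_n^u$ for every $u\in\mathcal U$, then it converges to that limit under $Q_n$.*

*(iii) Let $\mu'(J_n)\to0$, and erase the observations that fall outside $J_n$. The total variation distance between the laws of what remains under $Q_n$ and under $P_n$ tends to zero.*

**Remark 3.3.** The hypotheses on $T_n$ concern independent data only. The statistic may be nonlinear and may involve data-driven tuning. The theorem does not transfer almost sure statements or moments of unbounded statistics.

## 4 Gaussian and Markov sequences

Some processes are noisy versions of other processes. For them, nothing has to be deleted or added.

**Theorem 4.1.** *Let $(X_i)$ be a stationary Gaussian sequence with standard normal marginals, correlations $r_j$ satisfying $\sum|r_j|<\infty$, and an everywhere positive spectral density. Then the conclusions of Theorems 3.1 and 3.2 hold for $Z_i'=X_i$ and $m=n$. The $\phi_k$ are the normalized Hermite polynomials, and*
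$$\gamma_k=2\sum_{j\ge1}r_j^k,\qquad k\ge1 .$$

For an AR(1) sequence with coefficient $\theta$, $|\theta|<1$, this gives $\gamma_k=2\theta^k/(1-\theta^k)$. No test based on its order statistics can consistently distinguish it from an *iid* sequence with the same marginal law.

**Theorem 4.2.** *Let $(X_i)$ be a stationary Markov chain whose transition density $q$ with respect to its invariant law satisfies $0<c\le q\le C<\infty$. Then the conclusions of Theorems 3.1 and 3.2 hold for $Z_i'=X_i$ and $m=n$, with $\Gamma$ given by (3.1) for $p=1$.*

Unlike the results of [5], this requires no metric, no continuity of $q$ and no closeness of $q$ to 1, and it gives the exact limiting distance. On the other hand, the bounds of [5] are non-asymptotic and uniform over their class of chains.

The next result shows that the exponent 2 in (H1) is the right one.

**Theorem 4.3.** *Let $(Z_i)$ be a stationary reversible Markov chain whose transition operator $\mathsf P$ has norm less than one on the functions of mean zero. Suppose that there is no noise and that $m/n\to p\in(0,1)$. If $\mathsf P$ is Hilbert–Schmidt, then $Q_n$ and $P_n$ are mutually contiguous. Otherwise $d_{TV}(Q_n,P_n)\to1$.*

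**Remark 4.1.** Take $\mu\{j\}=2^{-j}$ and $a_j=1/(2\sqrt j)$ for $j\ge1$. Let the chain stay at $j$ with probability $a_j$, and otherwise draw a state $i$ with probability proportional to $(1-a_i)\mu\{i\}$. This chain is reversible and uniformly ergodic, and $\mathbb E\int g_1^s<\infty$ for every $s<2$. Its operator differs from multiplication by $(a_j)$ by an operator of rank one, so it is not Hilbert–Schmidt. Thus geometric mixing cannot replace square integrability.

## 5 Illustrations

The first two illustrations apply to the sample (2.1) under (H0)–(H2), and hence to the complete samples of Theorems 4.1 and 4.2.

**Cross-validation.** Stone [18] gives conditions on the density and the kernel under which least squares cross-validation is asymptotically optimal for *iid* data. That is, the ratio of the selected to the smallest integrated squared error tends to one. By Theorem 3.2(i), under the same conditions this ratio tends to one in probability for the dependent sample. The same reasoning applies to any oracle inequality that holds with probability tending to one. In Example 2.1 it covers regression estimators computed from the observations with $X_i\in J$.

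**Maximal deviations.** Consider a kernel estimator of a bounded density on a compact interval, with a bounded, compactly supported kernel and bandwidth $h=m^{-a}$, $0<a<1$. Couple $P_n^u$ and $P_n$ maximally, coordinate by coordinate. By a Chernoff bound, the largest number of altered points in a subinterval of length $h$ is $O_{\mathbb P}(h\sqrt m+\log m)$. The two estimators therefore differ uniformly by
$$O_{\mathbb P}\big(m^{-1/2}+(mh)^{-1}\log m\big)=o_{\mathbb P}\big((mh\log m)^{-1/2}\big).$$
By Theorem 3.2(ii), the Gumbel limit of Bickel and Rosenblatt [1] holds under $Q_n$ whenever it holds under $P_n$.

**Kernel sums over the complete sample.** For sums, (H1) and (H2) suffice without deletion or noise. Let $\psi_n\in H$ have mean zero and norm one, tend weakly to zero, and satisfy $\int\psi_n^21\{|\psi_n|>\delta\sqrt n\}\to0$ for each $\delta>0$. Standardized kernel sums, such as the gamma kernel sums of [3], are the typical case.

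Split the sample at random into proportions $1-t$ and $t$. By Lindeberg's theorem and Theorem 3.2(ii), the two parts of $n^{-1/2}\sum_{i\le n}\psi_n(Z_i)$ have limits $\mathcal N(0,1-t)$ and $\mathcal N(0,t)$. Letting $t\downarrow0$ shows that the whole sum has limit $\mathcal N(0,1)$. No martingale assumption on regression errors is involved.

## 6 Appendix: Proofs

We begin with the assumptions and with linear statistics. The first lemma is Hannan's argument [11], integrated over $z$.

**Lemma 6.1.** *If the densities $g_i$ exist and satisfy (2.2), then (H1) and (H2) hold, and the error in (H2) is $o(\sqrt n)$ in $L^2(\mathbb P)$.*

*Proof.* Put $\theta_j(z)=\|\mathcal P_0g_j(z)\|_2$. The series $g_i-1=\sum_{j\ge1}\mathcal P_{i-j}g_i$ and $d_i:=\sum_{j\ge1}\mathcal P_ig_{i+j}$ converge in $L^2(\mathbb P\otimes\mu)$. For fixed $j$, the sums of their $j$th terms over $1\le i\le n$ differ by $2(j\wedge n)$ orthogonal terms. Hence
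$$n^{-1/2}\Big\|\sum_{i\le n}(g_i-1-d_i)(z)\Big\|_2\le\sum_j\sqrt{2(j\wedge n)/n}\;\theta_j(z).$$
Square, integrate, and use dominated convergence. □

In particular, under (2.2) the limiting variance of $n^{-1/2}\sum v(Z_i)$ is the limit of its variances. Taking $v=K^*u$ gives (3.1).

**Lemma 6.2.** *Under (H0)–(H2), the operator $\Gamma_Z$ exists as described in Section 3. Under $Q_n$, the family $(\mathbb G_n(u))_{u\in\mathcal U}$ converges in finite-dimensional distributions to a centred Gaussian family with covariance operator $I+\Gamma$.*

*Proof.* Put $D_i=d_i-g_i$. For $v\in H$ of mean zero, (H2) gives
$$\sum_{i\le n}v(Z_i)=\sum_{i\le n}\big(v(Z_i)+\langle v,D_i\rangle\big)+o_{\mathbb P}(\sqrt n).$$
The summands on the right are stationary ergodic martingale differences. The martingale central limit theorem [8] applies, with variance
$$\|v\|^2+2\mathbb E\big[v(Z_1)\langle v,D_1\rangle\big]+\mathbb E\langle v,D_1\rangle^2\ge0 .$$
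The last two forms have kernels $\mathbb E(D_1(z')|Z_1=z)$ and $\mathbb E D_1(z)D_1(z')$. Both belong to $L^2(\mu^{\otimes2})$, which proves the first assertion.

For $u\in\mathcal U$, let $v=K^*u$ and $\bar v=n^{-1}\sum_{i\le n}v(Z_i)$. Under $Q_n$, $\mathbb G_n(u)$ has the law of
$$m^{-1/2}\sum_{j\le m}\big(u(Z'_{\sigma(j)})-v(Z_{\sigma(j)})\big)+m^{-1/2}\sum_{j\le m}\big(v(Z_{\sigma(j)})-\bar v\big)+\sqrt m\,\bar v .$$
Given $(Z_i)$ and $\sigma$, the first term is asymptotically $\mathcal N(0,\|u\|^2-\|v\|^2)$, by Lindeberg's theorem and the ergodic theorem. Given $(Z_i)$, the second is asymptotically $\mathcal N(0,(1-p)\|v\|^2)$, by the central limit theorem for sampling without replacement from a bounded population [7]. The third has limiting variance $p\|v\|^2+p\langle v,\Gamma_Zv\rangle$. The conditional limits are non-random, so the sum is asymptotically normal with variance $\|u\|^2+\langle u,\Gamma u\rangle$. Linearity in $u$ gives joint convergence. □

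### Poisson processes

For a bounded function $\lambda\ge0$, let $\pi_\lambda$ be the law of the Poisson process with intensity $\lambda\mu$. Configurations are finite sums of Dirac masses, and points are counted with multiplicity. For bounded $y\ge-1$, the density of $\pi_{\lambda(1+y)}$ with respect to $\pi_\lambda$ is
$$e_\lambda(y)(\varphi)=e^{-\int\lambda y}\prod_{z\in\varphi}(1+y(z)).$$
The generating functional of the Poisson process [13] gives
$$\pi_\lambda\big(e_\lambda(y)e_\lambda(y')\big)=e^{\int\lambda yy'},\qquad \pi_\lambda\big(e_\lambda(y)^4\big)=e^{\int\lambda((1+y)^4-1-4y)}\le e^{11\int\lambda y^2}, \tag{6.1}$$
where the inequality holds for $|y|\le1$. Part (a) of the next lemma is a form of the soft local time construction of [16].

**Lemma 6.3.** *Let $(Z_i,\xi_i)_{1\le i\le n}$ be adapted to a filtration $(\mathcal H_i)$. Suppose that, given $\mathcal H_{i-1}$, the variables $Z_i$ and $\xi_i$ are independent, $Z_i$ has density $g_i$, and $\xi_i$ is standard exponential. Stationarity is not assumed. Put $G_i=\sum_{j\le i}\xi_jg_j$ and $\eta_i=\sum_{j\le i}\delta_{Z_j}$. For a bounded non-random function $h\ge0$, let $B_i=\{G_j(Z_j)\le h(Z_j)\text{ for all }j\le i\}$. Then, for measurable $F\ge0$ and $\delta>0$,*

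*(a)* $\ \mathbb E\big[1_{B_n}\int F(\eta_n+\varphi)\,\pi_{(h-G_n)_+}(d\varphi)\big]\le\pi_h(F)$;

*(b)* $\ \mathbb P(B_n^c)\le\delta+\mathbb P\big(\int(G_n-h)_+>\delta\big)$.

*Proof.* (a) Fix a bounded $\lambda\ge0$ and a density $g$. Take a Poisson process on $S\times(0,\infty)$ with intensity $\mu\otimes\mathrm{Leb}$. The projection of its points below the graph of $\lambda$ has law $\pi_\lambda$. The ratios $s/g(z)$, over its points $(z,s)$ with $g(z)>0$, form a Poisson process of unit rate. So almost surely one point has the smallest ratio.

Restrict to the event that this point lies below the graph of $\lambda$. Mecke's formula [13], with the substitution $s=tg(z)$, gives
$$\int_0^\infty\!\!\int e^{-t}g(z)1\{tg(z)\le\lambda(z)\}\int F(\delta_z+\varphi)\,\pi_{(\lambda-tg)_+}(d\varphi)\,\mu(dz)\,dt\le\pi_\lambda(F).$$
Here $e^{-t}$ is the probability that no other point lies below the graph of $tg$.

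Apply this inequality with $\lambda=(h-G_{i-1})_+$, $g=g_i$ and $F(\eta_{i-1}+\cdot)$. It shows that $1_{B_i}\int F(\eta_i+\varphi)\pi_{(h-G_i)_+}(d\varphi)$ is a supermartingale with initial value $\pi_h(F)$.

(b) Put $A_i=\int(G_i-h)_+$ and $a(t)=\int(G_{i-1}+tg_i-h)_+$. The function $a$ is Lipschitz, and $a'(t)=\int g_i1\{G_{i-1}+tg_i>h\}$ for almost every $t$. Integration by parts gives
$$\mathbb P\big(G_i(Z_i)>h(Z_i),\,A_i\le\delta\mid\mathcal H_{i-1}\big)=\int_0^\infty e^{-t}a'(t)1\{a(t)\le\delta\}\,dt=\mathbb E\big(A_i\wedge\delta-A_{i-1}\wedge\delta\mid\mathcal H_{i-1}\big).$$
Take expectations and sum over $i$. Since $A_i\le A_n$, we obtain $\mathbb P(B_n^c,A_n\le\delta)\le\delta$. □

### Regular sequences

Let $\mathbb Y_n(v)$ be a family of random variables, tight in $n$ for each index $v$. A sequence $(V_n)$ is called *$\mathbb Y$-regular* if, for every $\delta>0$, there are $v_1,\dots,v_l$ and a continuous function $\Psi$, none depending on $n$, such that
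$$\limsup_n\Pr\big(|V_n-\Psi(\mathbb Y_n(v_1),\dots,\mathbb Y_n(v_l))|>\delta\big)\le\delta .$$
Regular sequences are tight, and continuous functions of finitely many of them are regular. A sequence that can be approximated in this sense by regular sequences is also regular.

**Lemma 6.4.** *Let $(V_n)$ be $\mathbb Y$-regular, with $|V_n|^q$ uniformly integrable, where $q=1$ or $2$.*

*(a) The quantity $\limsup_n\|V_n-\Psi(\mathbb Y_n(v_1),\dots,\mathbb Y_n(v_l))\|_q$ can be made arbitrarily small with $\Psi$ continuous and compactly supported.*

*(b) Suppose also that $\mathbb Y_n(v)$ is linear in $v$ and converges in finite-dimensional distributions to a Gaussian family. For each $v$, let $E_n(v)$ be bounded in $L^4$, with $E_n(v)-c(v)e^{\mathbb Y_n(v)}\to0$ in probability for a constant $c(v)>0$. Then $\limsup_n\|V_n-\sum_j\alpha_jE_n(v_j)\|_q$ can be made arbitrarily small with a finite sum whose $\alpha_j$ and $v_j$ do not depend on $n$.*

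*Proof.* For (a), first truncate $V_n$ at a level chosen by uniform integrability. Then choose $\Psi$ by regularity and truncate it at the same level. Finally multiply it by a cut-off chosen by tightness.

For (b), recall that real exponentials span a dense subspace of $L^2$ of any Gaussian measure on $\mathbb R^l$. Approximate the function $\Psi$ of (a) by such a combination under the limiting law. Convergence in distribution and the $L^4$ bounds show that the $L^2$ error at stage $n$ converges to the $L^2$ error in the limit. □

### Adding independent points

From now on (H0)–(H2) are assumed and $n$ is large. By (H0), we can fix $\tau>0$ such that
$$p\rho^2(1+2\tau)^{1+2\tau}(2\tau)^{-2\tau}<1. \tag{6.2}$$
Put $r=\lceil\tau n\rceil$ and $M=n+2r$. Let $(\xi_i)$ be *iid* standard exponential variables, independent of everything introduced so far, and let $\mathcal H_i=\mathcal F_i\vee\sigma(\xi_1,\dots,\xi_i)$. Define
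$$G=\sum_{i\le n}\xi_ig_i,\qquad W=\frac{G-n}{\sqrt n},\qquad \lambda=r+(n+r-G)_+=2r-(\sqrt n\,W)\wedge r .$$
Note that $r\le\lambda\le M$. Given $\mathcal H_n$, let $\Phi$ have law $\pi_\lambda$, and put $\eta=\sum_{i\le n}\delta_{Z_i}+\Phi$.

Let $B$ be the event $B_n$ of Lemma 6.3 for $h=n+r$. Superposing an independent process with law $\pi_r$ in Lemma 6.3(a) gives
$$\mathbb E[1_BF(\eta)]\le\pi_M(F)\qquad(F\ge0). \tag{6.3}$$
For an integrable variable $V$, let $\mathcal TV$ be the density of the signed measure $\mathbb E[V1_B1\{\eta\in\cdot\}]$ with respect to $\pi_M$. By (6.3) and Hölder's inequality, $\mathcal T$ is a contraction from $L^q(\mathbb P)$ to $L^q(\pi_M)$ for every $q\ge1$.

For a square-integrable $\mathcal F_0$-measurable variable $a$, write $a_i=a\circ\vartheta^i$ and $\bar a_i=\mathbb E(a_i|\mathcal F_{i-1})$. For such $a$, and for bounded $u$ on $S$, set
$$\mathbb N_n(a)=n^{-1/2}\sum_{i\le n}(a_i-\xi_i\bar a_i),\qquad \mathbb X_n(u)=n^{-1/2}\Big(\int u\,d\eta-M\int u\Big).$$
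The summands of $\mathbb N_n(a)$ are stationary ergodic martingale differences with variance $\mathbb Ea^2$. So $\mathbb N_n$ has a Gaussian limit, and so does $\mathbb X_n$ under $\pi_M$. In statements about regularity, the indices $a$ and $u$ are always bounded.

**Lemma 6.5.** *For each $\delta>0$ there are bounded $a^{(1)},\dots,a^{(l)}$ and bounded $u_1,\dots,u_l$ such that $W'=\sum_j\mathbb N_n(a^{(j)})u_j$ satisfies*
$$\limsup_n\mathbb P(\|W-W'\|>\delta)\le\delta .$$
*Moreover, $\int(G-n-r/2)_+\to0$ in probability, and $\mathbb P(B)\to1$.*

*Proof.* The definition of $\mathbb N_n$ extends to $H$-valued $a$, with $\mathbb E\|\mathbb N_n(a)\|^2=\mathbb E\|a\|^2$. By (H2),
$$W=n^{-1/2}\sum_{i\le n}\big(d_i+(\xi_i-1)g_i\big)+o_{\mathbb P}(1)=\mathbb N_n(d_0-g_0)+o_{\mathbb P}(1).$$
Approximating $d_0-g_0$ in $L^2(\mathbb P\otimes\mu)$ by a finite sum of products of bounded factors proves the first assertion.

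With probability tending to one, $\sqrt n\sup|W'|\le r/4$. On that event, the inequality $(x-c)_+\le x^2/(4c)$ gives $\int(G-n-r/2)_+\le\|W-W'\|^2/\tau$. This proves the second assertion. The third follows from Lemma 6.3(b). □

By (6.3), the law of $\eta$ is therefore within $o(1)$ of $\pi_M$ in total variation. In particular, $\mathbb X_n(u)$ is tight under $\mathbb P$.

**Lemma 6.6.** *If $(V_n)$ is uniformly integrable and $(\mathbb N,\mathbb X)$-regular under $\mathbb P$, then $(\mathcal TV_n)$ is $\mathbb X$-regular under $\pi_M$.*

*Proof.* For bounded $a$, put
$$\mathcal E_n(a)=\prod_{i\le n}(1+a_i/\sqrt n)\,e^{-\xi_i\bar a_i/\sqrt n}.$$
Given $\mathcal H_{i-1}$, the $i$th factor has mean one. Its fourth moment is
$$\frac{1+4\bar a_i/\sqrt n+O(1/n)}{1+4\bar a_i/\sqrt n}=1+O(1/n),$$
with non-random constants. So $\mathcal E_n(a)$ is a probability density and is bounded in $L^4$. By the ergodic theorem, $\mathcal E_n(a)=\exp\{\mathbb N_n(a)-\mathbb Ea^2/2\}+o_{\mathbb P}(1)$.

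By Lemma 6.4(a) and the Stone–Weierstrass theorem, $V_n$ can be approximated in $L^1$ by finite sums of products $\Psi_1\Psi_2$. Here $\Psi_1$ is a bounded continuous function of finitely many $\mathbb N_n(a)$, and $\Psi_2$ is such a function of finitely many $\mathbb X_n(u)$. We have $\mathcal T(\Psi_1\Psi_2)=\Psi_2\mathcal T\Psi_1$. By Lemma 6.4(b), $\Psi_1$ can be approximated by combinations of the $\mathcal E_n(a)$. Since $\mathcal T$ contracts $L^1$, it suffices to treat $V_n=\mathcal E_n(a)$.

Let $\tilde{\mathbb P}=\mathcal E_n(a)\mathbb P$. By the $L^4$ bound, events of vanishing $\mathbb P$-probability have vanishing $\tilde{\mathbb P}$-probability.

Let $b_i$ be the $\mu$-density of $A\mapsto\mathbb E(a_i1_A(Z_i)|\mathcal F_{i-1})$. This sequence is stationary, and $|b_i|\le\|a\|_\infty g_i$. Hence $\beta=\mathbb Eb_1$ is a bounded function. Under $\tilde{\mathbb P}$, the hypotheses of Lemma 6.3 hold with
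$$\tilde\xi_i=\xi_i(1+\bar a_i/\sqrt n),\qquad \tilde g_i=\frac{g_i+b_i/\sqrt n}{1+\bar a_i/\sqrt n}.$$
By (H1) and the mean ergodic theorem in $H$,
$$\tilde G:=\sum_{i\le n}\tilde\xi_i\tilde g_i=G+n^{-1/2}\sum_{i\le n}\xi_ib_i=G+\sqrt n\,\beta+R,\qquad \|R\|=o_{\mathbb P}(\sqrt n).$$

Apply Lemma 6.3 under $\tilde{\mathbb P}$ with $h=n+r+\sqrt n\beta$. By Lemma 6.5,
$$\int(\tilde G-h)_+\le\int(G-n-r/2)_++\|R\|^2/(2r)\to0$$
in probability. Put $\tilde\lambda=r+(h-\tilde G)_+$. By parts (a) and (b) of Lemma 6.3, the sample together with a conditionally Poisson process of law $\pi_{\tilde\lambda}$ is within $o(1)$ of $\pi_{M+\sqrt n\beta}$ in total variation.

Under $\tilde{\mathbb P}$, the conditional law of $\Phi$ is still $\pi_\lambda$. Since $\int(\tilde\lambda-\lambda)^2/\lambda\le\|R\|^2/r$, formula (6.1) shows that $d_{TV}(\pi_{\tilde\lambda},\pi_\lambda)\to0$ in probability. So the law of $\eta$ under $\tilde{\mathbb P}$ is within $o(1)$ of $\pi_{M+\sqrt n\beta}$. As $\tilde{\mathbb P}(B)\to1$,
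$$\big\|\mathcal T\mathcal E_n(a)-e_M(\sqrt n\beta/M)\big\|_1\to0 .$$
Finally, under $\pi_M$, Taylor's formula gives
$$\log e_M(\sqrt n\beta/M)=\frac{\mathbb X_n(\beta)-\|\beta\|^2/2}{1+2\tau}+o_{\mathbb P}(1).$$
Thus $e_M(\sqrt n\beta/M)$ is $\mathbb X$-regular. □

Fix a continuous function $\chi:[0,\infty)\to[0,1]$ with compact support. Define a symmetric subprobability measure on $S^n$ by
$$\nu_n(A)=\mathbb E\big[1_B\,\chi(\|W\|)\,1_A(Z_{\sigma(1)},\dots,Z_{\sigma(n)})\big].$$
Let $\nu_n^+$ be the measure on configurations obtained from $\nu_n$ by adding an independent Poisson process with law $\pi_{2r}$.

**Proposition 6.1.** *The measure $\nu_n^+$ has a density $F_n$ with respect to $\pi_M$. The sequence $(F_n)$ is $\mathbb X$-regular and bounded in $L^4(\pi_M)$.*

*Proof.* Put $y=2r/\lambda-1$ and $\mathcal L=e_\lambda(y)(\Phi)$. Multiplication by $\mathcal L$ changes the conditional law of $\Phi$ into $\pi_{2r}$. Hence $F_n=\mathcal T(\chi(\|W\|)\mathcal L)$.

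We have $|y|\le1$ and $\int\lambda y^2\le\|W\|^2/\tau$. By (6.1), $\chi(\|W\|)\mathcal L$ is bounded in $L^4$, and therefore so is $F_n$. The sequence $\|W\|$ is regular by Lemma 6.5. By Lemma 6.6, it remains to show that $\mathcal L$ is $(\mathbb N,\mathbb X)$-regular.

Take $W'$ from Lemma 6.5 and put $y'=\sqrt nW'/(2r)$. Then $\sup|y'|=O_{\mathbb P}(n^{-1/2})$, and we work on the event $\sup|y'|\le1/2$. With $w=(\sqrt nW)\wedge r$ we have $\lambda(y-y')=w-\sqrt nW'+wy'$. Since $\sqrt nW'\le r$, it follows that
$$\|\sqrt\lambda\,(y-y')\|\le\tau^{-1/2}\big(\|W-W'\|+\|W\|\sup|y'|\big).$$
Put $\mathcal L'=e_\lambda(y')(\Phi)$. By (6.1),
$$\mathbb E\big((\mathcal L-\mathcal L')^2\mid\mathcal H_n\big)=e^{\int\lambda y^2}+e^{\int\lambda y'^2}-2e^{\int\lambda yy'}.$$
Since $\int\lambda y^2$ is tight, the choice of $W'$ makes $\mathcal L'$ approximate $\mathcal L$ in probability as closely as desired.

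For bounded $u$, the identity $\lambda=M-G+(G-n-r)_+$ and Lemma 6.5 give
$$n^{-1/2}\Big(\int u\,d\Phi-\int\lambda u\Big)=\mathbb X_n(u)-\mathbb N_n(u(Z_0))+o_{\mathbb P}(1).$$
Also $n^{-1}\int u\,d\Phi\to2\tau\int u$ in probability. Expanding the logarithm, we obtain
$$\log\mathcal L'=\frac1{2\tau}\sum_j\mathbb N_n(a^{(j)})\big\{\mathbb X_n(u_j)-\mathbb N_n(u_j(Z_0))\big\}-\frac{\|W'\|^2}{4\tau}+o_{\mathbb P}(1).$$
So $\mathcal L'$ is regular, and hence $\mathcal L$ is regular. □

### From added points to deletion and noise

**Proposition 6.2.** *The density $L_n$ exists. Under $P_n$, it is uniformly integrable and regular with respect to $(\mathbb G_n(u))_{u\in\mathcal U}$.*

*Proof.* By (H1) and successive conditioning, the law of $(Z_1,\dots,Z_n)$ is absolutely continuous with respect to $\mu^{\otimes n}$. So $L_n$ exists, and $\nu_n$ has a symmetric density $\ell_n\ge0$. Write its Hoeffding decomposition as
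$$\ell_n(z)=\sum_{k=0}^n\sum_{|I|=k}c_{n,k}(z_I).$$
Each $c_{n,k}$ is symmetric and *canonical*, meaning that its integral in any one variable is zero.

*Step 1: a bound on all the coefficients.* Add $N-n$ independent points with law $\mu$ and shuffle. The resulting density on $S^N$ is
$$\ell_n^{(N)}(z)=\binom Nn^{-1}\sum_{|A|=n}\ell_n(z_A)=\sum_k\frac{\binom nk}{\binom Nk}\sum_{|I|=k}c_{n,k}(z_I).$$
Let $\omega_N$ be the Poisson$(2r)$ probability of $N-n$, and let $\omega'_N$ be the Poisson$(M)$ probability of $N$. On configurations of size $N\ge n$, we have $F_n=(\omega_N/\omega'_N)\ell_n^{(N)}$. In particular $\ell_n$ is square integrable, and orthogonality gives
$$\|\ell_n^{(N)}\|^2=\sum_k\binom nk^2\binom Nk^{-1}\|c_{n,k}\|^2 .$$
This is non-increasing in $N$. By the Cauchy–Schwarz inequality,
$$\|F_n\|_2^2\ge\|\ell_n^{(M)}\|^2\sum_{N=n}^M\frac{\omega_N^2}{\omega_N'}\ge\|\ell_n^{(M)}\|^2\Big(\sum_{N=n}^M\omega_N\Big)^2 .$$
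The last sum tends to $1/2$. By Proposition 6.1, there is therefore a constant $C_\chi$ such that
$$\sum_k\binom nk^2\binom Mk^{-1}\|c_{n,k}\|^2\le C_\chi . \tag{6.4}$$

*Step 2: for each fixed $k$, $n^{k/2}c_{n,k}$ converges in $L^2(\mu^{\otimes k})$.* Let $\psi$ be a bounded symmetric canonical kernel of order $k$. Let $U_\psi$ be its sum over the ordered $k$-tuples of distinct points of a configuration. Put $E_n(u)=e_M(u/\sqrt n)$ and $(n)_k=n!/(n-k)!$. Then
$$\pi_M(U_\psi^2)=k!M^k\|\psi\|^2,\qquad \pi_M(F_nU_\psi)=(n)_k\langle c_{n,k},\psi\rangle,\qquad \pi_M(E_n(u)U_\psi)=\frac{M^k}{n^{k/2}}\langle u^{\otimes k},\psi\rangle .$$
The first identity follows by conditioning on the number of points. In the second, the terms that contain an added point have mean zero. The third is the factorial moment formula for a Poisson process.

Write $u^\circ=u-\int u$. Taking the supremum over $\|\psi\|\le1$ gives
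$$\Big\|\frac{(n)_k}{n^{k/2}}c_{n,k}-\Big(\frac Mn\Big)^k\sum_j\alpha_j(u_j^\circ)^{\otimes k}\Big\|\le\sqrt{k!}\,\Big(\frac Mn\Big)^{k/2}\Big\|F_n-\sum_j\alpha_jE_n(u_j)\Big\|_2 .$$
Lemma 6.4(b) applies to $\mathbb X_n$ and $E_n$, by (6.1) and Taylor's formula. By Proposition 6.1, the upper limit of the right side can thus be made arbitrarily small, with $\alpha_j$ and $u_j$ independent of $n$. Since $M/n$ converges and $(n)_k\sim n^k$, the sequence $n^{k/2}c_{n,k}$ is Cauchy.

*Step 3: the observed sample.* Keep the first $m$ coordinates under $\nu_n$ and apply $\kappa$ to each. The resulting measure has the following density with respect to $P_n$:
$$L_n^\chi=\sum_{k=0}^mL_{n,k},\qquad L_{n,k}(z)=\sum_{I\subset\{1,\dots,m\},\,|I|=k}K^{\otimes k}c_{n,k}(z_I).$$
The kernel $K^{\otimes k}c_{n,k}$ is canonical, with norm at most $\rho^k\|c_{n,k}\|$. So the $L_{n,k}$ are orthogonal, and (6.4) gives
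$$\|L_{n,k}\|_2^2\le C_\chi\,\rho^{2k}\,\frac{\binom mk}{\binom nk}\cdot\frac{\binom Mk}{\binom nk}\le C_\chi\Big\{\rho^2\,\frac mn\binom Mn^{1/n}\Big\}^k .$$
For the last inequality, note that $(m-j)/(n-j)\le m/n$. Also, the factors $(M-j)/(n-j)$ increase with $j$, and their product over $0\le j<n$ is $\binom Mn$.

By Stirling's formula, the expression in braces tends to the left side of (6.2). Hence $\|L_{n,k}\|_2^2\le C_\chi\theta^k$ for some $\theta<1$, for all $k$ and all large $n$. In particular, $L_n^\chi$ is bounded in $L^2$.

Fix $k$. For a symmetric canonical $\psi$, the variable $m^{-k/2}\sum_{|I|=k}\psi(z_I)$ has $L^2$ norm at most $\|\psi\|$. If $\psi=u^{\otimes k}$ with $u\in\mathcal U$, it is an elementary symmetric polynomial in the numbers $u(z_j)/\sqrt m$. By Newton's identities, it is then a fixed polynomial in their power sums. These are $\mathbb G_n(u)$, then $\|u\|^2+o_{\mathbb P}(1)$, and $o(1)$ from the third onwards. So the variable is regular.

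The kernels $u^{\otimes k}$ span a dense set of symmetric canonical kernels. Together with Step 2 and $m/n\to p$, this shows that each $L_{n,k}$ is regular. The geometric bound then shows that $L_n^\chi$ is regular.

*Step 4: removing the truncation.* We have $L_n\ge L_n^\chi$ and
$$\|L_n-L_n^\chi\|_1=1-\mathbb E\big[1_B\chi(\|W\|)\big].$$
By Lemma 6.5, the upper limit of this quantity is arbitrarily small when $\chi=1$ on a long enough interval starting at zero. Hence $L_n$ is uniformly integrable and regular. □

### Proofs of the theorems

**Proof of Theorem 3.1.** Put $\mathbb G(u)=\sum_j\langle u,\phi_j\rangle\zeta_j$. This is the limit of $\mathbb G_n$ under $P_n$. Under the measure with density $\Lambda$, it is Gaussian with covariance $I+\Gamma$. So Lemma 6.2 gives
$$\int h(\mathbb G_n)L_n\,dP_n\to\mathbb E[h(\mathbb G)\Lambda]$$
for every bounded continuous function $h$ of finitely many coordinates $u\in\mathcal U$.

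By Proposition 6.2 and Lemma 6.4(a), for each $\delta>0$ there is such a function $\Psi$ with $\limsup_n\|L_n-\Psi(\mathbb G_n)\|_1\le\delta$. It follows that $|\mathbb E[h(\mathbb G)(\Lambda-\Psi(\mathbb G))]|\le\delta\sup|h|$. The variables $\mathbb G(u)$, $u\in\mathcal U$, generate the $\sigma$-field of the $\zeta_j$ up to null sets. Therefore $\mathbb E|\Lambda-\Psi(\mathbb G)|\le\delta$.

Under $P_n$, the difference $\Psi(\mathbb G_n)-\Lambda_l(\mathbb G_n(\phi_1),\dots,\mathbb G_n(\phi_l))$ converges in distribution to $\Psi(\mathbb G)-\Lambda_l(\zeta_1,\dots,\zeta_l)$. For large $l$, this limit has $L^1$ norm at most $2\delta$. As $\delta$ is arbitrary, (i) follows.

By (i), $L_n$ converges in distribution to $\Lambda$ under $P_n$. Uniform integrability shows that $P_n(A_n)\to0$ implies $Q_n(A_n)\to0$, and it gives the limit of $d_{TV}(Q_n,P_n)=\frac12\|L_n-1\|_1$. Conversely, $P_n(A_n)\le P_n(L_n\le t)+Q_n(A_n)/t$ for every $t>0$, and $\Lambda>0$. This proves (ii).

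For (iii), apply Lemma 6.4(b) with $q=1$ and $E_n(u)=dP_n^u/dP_n$. These densities are bounded in $L^4$ and equal $\exp\{\mathbb G_n(u)-\|u\|^2/2\}+o_{\mathbb P}(1)$. The sum of the resulting coefficients differs from one by at most the approximation error. Adding a multiple of $P_n^0$ makes the sum equal to one and at most doubles the error. □

**Proof of Theorem 3.2.** Part (i) follows from the uniform integrability of $L_n$. For (ii), integrate a bounded continuous function of $T_n$ against the approximation in Theorem 3.1(iii), and let $\delta\to0$.

For (iii), consider one coordinate after erasure. The $\chi^2$ divergence between its laws under $P_n^u$ and $P_n$ is
$$\frac1m\Big\{\int_{J_n}u^2\,d\mu'+\frac{(\int_{J_n}u\,d\mu')^2}{1-\mu'(J_n)}\Big\}=o(1/m).$$
So the two product laws are within $o(1)$ in total variation. Now apply Theorem 3.1(iii). □

**Proof of Theorem 4.1.** The function $s(\omega)=\sum_{j\in\mathbb Z}r_je^{ij\omega}$ is continuous and positive, with average one. Choose $0<t<\min s$ and put $\rho^2=1-t$. We may realize the sequence as $X_i=\rho Z_i+\sqrt t\,\varepsilon_i'$. Here $(Z_i)$ is stationary Gaussian with spectral function $(s-t)/\rho^2$, and $(\varepsilon'_i)$ is an independent *iid* standard normal sequence. By Mehler's formula, the maximal correlation of $Z_0$ and $X_0$ is $\rho<1$.

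By the Wiener–Lévy theorem, $\log((s-t)/\rho^2)$ has absolutely summable Fourier coefficients $\beta_j$. Define
$$\sum_{j\ge0}b_je^{ij\omega}=\exp\Big\{\beta_0/2+\sum_{j\ge1}\beta_je^{ij\omega}\Big\}.$$
This represents $(Z_i)$ as in Example 2.3. So (H0)–(H2) hold with $m=n$. For the normalized Hermite polynomials, $\mathbb E\phi_k(X_0)\phi_{k'}(X_j)=r_j^k1\{k=k'\}$. The eigenvalues now follow from (3.1). □

**Proof of Theorem 4.2.** Let $\mu$ be the invariant law. We may assume that $c<1\le C$. Put $t=c^2/(8C)$. Let $\kappa$ keep a point with probability $1/(1+t)$ and otherwise replace it by an independent draw from $\mu$. Then $\rho\le1/(1+t)$. We construct a process $(Z_i)$ that $\kappa$ turns into $(X_i)$.

Let $I_i$ denote integration of the $i$th variable with respect to $\mu$, and put $R_i=(1+t)\,\mathrm{Id}-tI_i$. The operator $R_i$ inverts the action of $\kappa$ on densities in that variable. Define
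$$\ell_n=R_1\cdots R_n\big[q(z_1,z_2)\cdots q(z_{n-1},z_n)\big].$$
Since $I_iR_i=I_i$, these functions form a consistent stationary family with $\ell_0=\ell_1=1$. We show that they are positive.

Write $f\mathsf P=\int f(y)q(y,\cdot)\mu(dy)$. Put $f_1=1$ and
$$f_i(x)=\ell_{i-1}^{-1}\,R_1\cdots R_{i-1}\big[q(z_1,z_2)\cdots q(z_{i-1},x)\big].$$
Then $\int f_i=1$, and direct substitution gives
$$w_i:=\ell_i/\ell_{i-1}=(1+t)f_i(z_i)-t,\qquad f_{i+1}=q(z_i,\cdot)+\frac t{w_i}\big(q(z_i,\cdot)-f_i\mathsf P\big).$$
If $c/2\le f_i\le2C$, then $w_i\ge c/4$ and $t/w_i\le c/(2C)$. Hence $c/2\le f_{i+1}\le2C$. By induction, all the $\ell_n$ are positive. They define a stationary process $(Z_i)$ whose noisy version has the law of $(X_i)$.

For $j\ge0$, the conditional density of $Z_{i+j}$ given $Z_1,\dots,Z_{i-1}$ is $(1+t)f_i\mathsf P^j-t$. By Doeblin's argument and the bound $q\le C$,
$$\sup|f_i\mathsf P^j-1|\le C'(1-c)^j,$$
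uniformly in $i$ and in the conditioning values. The conditional density of a block of fixed length starting at time $i+j$ is a fixed bounded linear transform of $f_i\mathsf P^j$. So it converges uniformly to the stationary density, and $(Z_i)$ is ergodic.

By martingale convergence, the same bounds hold given the infinite past. Hence $g_j$ exists for the natural filtration, and $\mathbb E(g_j|\mathcal F_0)-1$ is uniformly geometrically small. This gives (2.2), and Theorems 3.1 and 3.2 apply with $m=n$. □

**Proof of Theorem 4.3.** The Hilbert–Schmidt case follows from Example 2.2 and Theorem 3.1.

In either case, solving the Poisson equation with $(I-\mathsf P)^{-1}$ gives the central limit theorem for $\sum v(Z_i)$, with $\Gamma_Z=2\mathsf P(I-\mathsf P)^{-1}$. The second part of the proof of Lemma 6.2 uses only this and ergodicity. Hence, under $Q_n$, $\mathbb G_n$ has a Gaussian limit with covariance $I+p\Gamma_Z$.

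If $\mathsf P$ is not Hilbert–Schmidt, then neither is $\Gamma_Z$. By the Feldman–Hájek theorem [2], the centred Gaussian laws with covariances $I$ and $I+p\Gamma_Z$ are then singular. Since $\mathcal U$ is dense, finitely many coordinates in $\mathcal U$ have limiting laws whose total variation distance is arbitrarily close to one. This distance is lower semicontinuous under weak convergence, so $d_{TV}(Q_n,P_n)\to1$. □
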